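# Two Parabolas: An Elementary Proof of the Cross-Kernel Margin Stability Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise changes the kernel matrix of a quantum support vector machine (QSVM), and with it the classifier that is learned. Govender and Sinayskiy measure this change by the *cross-kernel margin* and prove an *a posteriori* stability bound for its inverse square. In this work, we prove their bound, with the same hypotheses and constant, by comparing the slopes of two parabolas on the unit interval. One estimate gives a family of bounds, whose two endpoints are the two terms in their minimum. We then apply the argument to local depolarising noise. Finally, exactly solvable examples show that the constant is optimal and that the interior members of the family can improve on both endpoints.

## 1 Introduction

A QSVM is trained classically on a kernel matrix estimated by a quantum device. On noisy hardware, the optimiser receives a perturbed matrix $\tilde K$ in place of the ideal matrix $K$, and so returns a different dual solution. Govender and Sinayskiy [1] assess this solution by computing its margin in the ideal feature space. Their main theorem bounds the resulting change in the inverse squared margin when the dual problem carries a ridge term.

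In this work, we reduce that theorem to an observation about functions of one variable. Along the segment joining the two dual solutions, the ideal objective is a rising parabola and the perturbed objective is a falling one. Their slopes therefore differ everywhere by at least an amount set by the ridge term, and only the kernel perturbation can account for this difference. The proof needs the sign of a derivative at an endpoint minimum and the Cauchy–Schwarz inequality. It quotes no other result.

Section 2 discusses earlier arguments, and Section 3 fixes the notation. The theorem is stated and proved in Section 4.1, and the rest of Section 4 compares the proofs and treats depolarising noise. Section 5 tests the bounds on examples, and Section 6 concludes. Two variants are given in the appendices.

## 2 Literature Review

The stability of positive definite quadratic programs goes back to Daniel [2]. Liu et al. [3] and Gentinetta et al. [4] use this theory to control shot noise in QSVMs. Cortes et al. [5] bound the effect of kernel approximation on classical SVM hypotheses. For unconstrained strongly convex problems, Chaudhuri et al. [6] bound the distance between two minimisers by the gradient of the difference of the objectives. We also work with this difference.

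More recently, Do and Nguyen [7] compared objective values under a quadratic-growth assumption. That comparison bounds the displacement of the dual solution by the square root of the kernel error, whereas the bound of [1] is linear. Miroszewski [8] studies the sensitivity of the margin under the assumption that the active set does not change. No such assumption is made in [1] or here.

The closest argument, and the only proof of the cross-kernel bound that we know of, is that of [1, Section 6.1 and Appendix D]. It follows the classical method of adding two variational inequalities. We instead restrict the objectives to a line, which is itself a textbook device [9, Section 3.1.1]. Our contribution is the comparison of their slopes at a common point of that line.

## 3 Preliminaries

### 3.1 The Ridge-Stabilised Dual

Fix labels $y\in\{-1,1\}^m$ and constants $C,\tau>0$. Let $K$ and $\tilde K$ be real symmetric positive semidefinite (PSD) $m\times m$ matrices, and set

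$$
Y=\operatorname{diag}(y),\qquad Q=YKY,\qquad \Delta K=\tilde K-K,\qquad P=I-\tfrac1m\mathbf 1\mathbf 1^T .
$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The ideal dual solution $\alpha$ minimises $\frac12a^T(Q+\tau I)a-\mathbf 1^Ta$ over the compact convex set $\mathcal A=\{a\in[0,C]^m: y^Ta=0\}$. The perturbed solution $\tilde\alpha$ is defined in the same way from $\tilde K$.

As in [1], we absorb the labels by writing $z=Y\alpha$ and $\tilde z=Y\tilde\alpha$. These vectors minimise, respectively,

$$
F(v)=\tfrac12v^T(K+\tau I)v-y^Tv
\quad\text{and}\quad
\tilde F(v)=F(v)+\tfrac12v^T\Delta K\,v
\tag{1}
$$

over the convex set $\mathcal Z=Y\mathcal A$. The entries of any $v\in\mathcal Z$ sum to zero, so $Pv=v$.

### 3.2 The Cross-Kernel Margin

Evaluating both solutions with the ideal kernel gives

$$
q_0=\alpha^TQ\alpha=z^TKz,\qquad q_\times=\tilde\alpha^TQ\tilde\alpha=\tilde z^TK\tilde z .
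\tag{2}
$$

When these quantities are positive, $\gamma_0=q_0^{-1/2}$ is the ideal margin and $\gamma_\times=q_\times^{-1/2}$ is the cross-kernel margin.

## 4 Cross-Kernel Stability in One Variable

### 4.1 The Stability Bound

In the setting of Section 3, the theorem of Govender and Sinayskiy states that

$$
|q_\times-q_0|\le B_q:=\frac{\|Q(\tilde\alpha+\alpha)\|}{\tau}\,
\min\big\{\|P\Delta KPz\|,\ \|P\Delta KP\tilde z\|\big\}.
\tag{3}
$$

*Proof.* Let $u=\tilde z-z$. We may assume that $u\ne0$, since otherwise $q_\times=q_0$. For $t\in[0,1]$, the point $z_t=z+tu$ lies in $\mathcal Z$. Because $K$ and $\tilde K$ are PSD, the parabolas

$$
g(t)=F(z_t)\qquad\text{and}\qquad\tilde g(t)=\tilde F(z_t)
$$

both have second derivative at least $c=\tau\|u\|^2$. On $[0,1]$, the first is smallest at $0$ and the second at $1$, so $g'(0)\ge0\ge\tilde g'(1)$. Hence

$$
g'(t)\ge ct\qquad\text{and}\qquad \tilde g'(t)\le-c(1-t).
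\tag{4}
$$

The slopes thus differ by at least $c$ at every $t$. By (1), their difference is $-u^T\Delta Kz_t$. Since $P$ is symmetric and fixes $u$ and $z_t$,

$$
\tau\|u\|^2\le-u^T\Delta Kz_t\le\|u\|\,\|P\Delta KPz_t\| .
\tag{5}
$$

Finally, $q_\times-q_0=(\tilde\alpha-\alpha)^TQ(\tilde\alpha+\alpha)$ and $\|\tilde\alpha-\alpha\|=\|u\|$. Cauchy–Schwarz and (5) therefore give

$$
|q_\times-q_0|\le\frac{\|Q(\tilde\alpha+\alpha)\|}{\tau}\,\|P\Delta KPz_t\|
\qquad\text{for every }t\in[0,1].
\tag{6}
$$

Taking $t=0$ and $t=1$ yields (3). ∎

The margin form of the theorem follows by taking reciprocals:

$$
\frac1{q_0+B_q}\le\gamma_\times^2\le\frac1{q_0-B_q}.
\tag{7}
$$

The left inequality holds whenever $\gamma_\times$ is defined, and the right one whenever $q_0>B_q$.

### 4.2 Comparison with the Earlier Proof

The proof in [1] computes the gradients of the two objectives, each at its own minimiser, and adds the corresponding variational inequalities. The sum involves two different matrices acting on two different vectors, so it must be regrouped into a curvature term and a perturbation term. One regrouping leads to the bound containing $\tilde z$. The bound containing $z$ requires a second regrouping, or an exchange of the two kernels.

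Both proofs rest on optimality and on the curvature supplied by the ridge. Indeed, the signs of $g'(0)$ and $\tilde g'(1)$ are the two variational inequalities in the one direction that matters. The simplification comes from comparing the slopes at the same point, where everything common to the objectives cancels. Only the perturbation term is differentiated explicitly, there is no regrouping, and both terms of the minimum come from a single estimate.

### 4.3 Bound Application: Local Depolarising Noise

Let $K_{ij}=\operatorname{Tr}(\rho_i\rho_j)$ for $N$-qubit states $\rho_1,\dots,\rho_m$. The single-qubit depolarising channel with parameter $p_L\in[0,\frac34]$ fixes the identity and multiplies the other three Pauli matrices by $s=1-\frac43p_L$. Let $\tilde K$ be the kernel after one application of this channel to each qubit.

For a Pauli string $\sigma_\mu$ with $|\mu|$ non-identity factors, let $r_\mu\in\mathbb R^m$ have entries $\operatorname{Tr}(\rho_i\sigma_\mu)$. Expanding the states in Pauli strings and using $\operatorname{Tr}(\sigma_\mu\sigma_\nu)=2^N\delta_{\mu\nu}$ gives the expressions found in [1],

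$$
K=2^{-N}\sum_\mu r_\mu r_\mu^T,\qquad
\tilde K=2^{-N}\sum_\mu s^{2|\mu|}\,r_\mu r_\mu^T .
\tag{8}
$$

Both matrices are PSD, so (3) and (6) apply. This recovers the depolarising bound of [1].

The same parabolas also give a bound that does not involve $\tau$. By (8), the matrix $D=K-\tilde K$ satisfies $0\preceq D\preceq(1-s^{2N})K$. Write $\|v\|_M=(v^TMv)^{1/2}$ for a PSD matrix $M$. Since $g'(1)\ge g''\ge\|u\|_K^2$ and $\tilde g'(1)\le0$,

$$
\|u\|_K^2\le g'(1)-\tilde g'(1)=u^TD\tilde z\le\|u\|_D\|\tilde z\|_D\le(1-s^{2N})\|u\|_K\sqrt{q_\times}.
$$

The triangle inequality now gives $|\sqrt{q_\times}-\sqrt{q_0}|\le\|u\|_K\le(1-s^{2N})\sqrt{q_\times}$. Whenever both margins are defined, it follows that

$$
\left|\frac{\gamma_\times}{\gamma_0}-1\right|\le1-\left(1-\tfrac43p_L\right)^{2N}.
\tag{9}
$$

Relative-error estimates of this type are known for random projections [10, 11]. In particular, Zhang et al. [11] also evaluate a perturbed dual solution with the original features. Inequality (9) is the depolarising counterpart of their estimate.

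## 5 Testing the Bounds on Exact Examples

In each example below, the unconstrained minimisers $(K+\tau I)^{-1}y$ and $(\tilde K+\tau I)^{-1}y$ lie in $\mathcal Z$, and therefore equal $z$ and $\tilde z$.

### 5.1 Optimality of the Constant

Take $y=(1,-1)^T$, $K=I$ and $\tilde K=\frac12(\mathbf 1\mathbf 1^T+\lambda yy^T)$, where $0\le\lambda<1$ and $C\ge1/(\tau+\lambda)$. These are the kernels of the states $|0\rangle$ and $|1\rangle$ before and after depolarising noise with $s^2=\lambda$. Here

$$
z=\frac{y}{\tau+1},\qquad\tilde z=\frac{y}{\tau+\lambda},\qquad P\Delta KPz=-(\tau+\lambda)u .
$$

The minimum in (3) is attained at $z$, and $\tilde\alpha-\alpha$ is parallel to $Q(\tilde\alpha+\alpha)$. Consequently,

$$
\frac{|q_\times-q_0|}{B_q}=\frac{\tau}{\tau+\lambda}.
\tag{10}
$$

At full depolarisation, $\lambda=0$ and (3) is an equality, so its constant cannot be reduced.

### 5.2 Improvement at an Interior Point

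Take $\tau=C=1$, $y=(1,-1,1,-1)^T$, $K=\operatorname{diag}(1,1,0,0)$ and $\tilde K=I-K$. Then $z_t=\frac12(1+t,\,-1-t,\,2-t,\,t-2)^T$, and

$$
\|P\Delta KPz_t\|^2=\tfrac12\left[(1+t)^2+(2-t)^2\right].
$$

This equals $5/2$ at both endpoints and $9/4$ at $t=\frac12$. Hence (6) can be strictly stronger than (3).

## 6 Conclusion

We have derived the cross-kernel stability bound from the gap between the slopes of a rising and a falling parabola. The argument is self-contained, keeps the optimal constant, and gives a bound at every point between the two dual solutions. For one layer of local depolarising noise, it also bounds the relative change in the margin using only the noise level and the number of qubits. Inequality (6) applies equally to circuits with noise between several encoding layers, but we have not established an analogue of (9) for them.

## Appendix A: The Conservative Bound

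The looser estimate of [1, Appendix E] also follows from (5). Put $\varepsilon_\perp=\|P\Delta KP\|$ and $\kappa=\|PKP\|$. Every point of $\mathcal Z$ has norm at most $C\sqrt m$, so (5) gives $\|u\|\le C\sqrt m\,\varepsilon_\perp/\tau$. Therefore

$$
|q_\times-q_0|=|u^TPKP(\tilde z+z)|\le\frac{2mC^2\kappa}{\tau}\,\varepsilon_\perp .
\tag{A1}
$$

## Appendix B: Indefinite Kernel Estimates

A kernel estimated from finitely many shots need not be PSD. The proof in [1] assumes PSD kernels, but the accompanying discussion suggests that the bound persists as long as the perturbed objective is strongly convex. In that generality, the constant must be adjusted.

Let $K$ be PSD, and let $\tilde K$ be symmetric with smallest eigenvalue $\lambda>-\tau$. Then $\tilde g''\ge(\tau+\lambda)\|u\|^2$, so the second inequality in (4) becomes $\tilde g'(t)\le-(1-t)(\tau+\lambda)\|u\|^2$. The remaining steps are unchanged and give

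$$
|q_\times-q_0|\le\frac{\|Q(\tilde\alpha+\alpha)\|}{\tau+(1-t)\lambda}\,\|P\Delta KPz_t\|
\qquad\text{for every }t\in[0,1].
\tag{B1}
$$

Thus the $\tilde z$ term of (3) remains valid as it stands, while the $z$ term holds with denominator $\tau+\lambda$. The adjustment cannot be omitted. The calculation leading to (10) is also valid for $-\tau<\lambda<0$, and in that range (3) fails while (B1) is an equality at $t=0$.
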